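# Self-Supervised Feasibility-Seeking Training Reaches the Algorithmic Threshold for Random Polynomials on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained without solved examples often return excellent solutions to nonconvex problems, although the usual convergence guarantees only promise a stationary point. We prove a global guarantee for the FSNet loss on a standard hard family: Gaussian random polynomials of fixed degree at least three, with linear and quadratic terms present, minimized over a high-dimensional sphere. The best value that Lipschitz algorithms can attain there is a known threshold. For a depth-$D$ network of gradient layers with nondegenerate hidden weights, we show that with high probability every local minimum of the training loss is within $O(1/D)$ of this threshold. Gradient descent on the output layer, from almost every start of roughly unit norm, reaches this accuracy using one training instance. The weights then work on new instances of any large dimension. The width is independent of the dimension, but doubly exponential in $D$. We also show that no special architecture is needed. With a Jacobian penalty of weight $\varepsilon$, gradient descent in function space from the linear predictor reaches the threshold up to an error that vanishes with $\varepsilon$.

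## 1 Introduction

Amortized optimization replaces a solver by a neural network (NN) that maps problem parameters to solutions [1]. In FSNet, introduced by Nguyen and Donti [2], the prediction passes through a feasibility-seeking step, and the network is trained on the objective value of the repaired point. They observe that on nonconvex problems the trained network can find better solutions than a local solver. Their theory does not account for this. It proves convergence to a stationary point, and it obtains optimality by assuming that the network already minimizes the loss globally. When the instances have a vast number of local minima, one would expect the training loss to have poor local minima too.

We study this question for random polynomials on the sphere, also called spherical spin glasses. Their expected number of local minima can be exponential in the dimension [3]. The best objective value available to Lipschitz algorithms is an explicit constant $-\mathsf{ALG}$ [4], attained by carefully designed algorithms [5, 6, 7]. We show that self-supervised training attains it too, without being given such an algorithm. The reason is that limiting the capacity of the predictor forces its stationary points into a rigid form, in which an approximate conservation law controls the distance to the threshold.

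Our results hold in high dimension, for polynomials of degree at least three that contain linear and quadratic terms. The main contributions are:

- **No poor local minima.** For a wide depth-$D$ network of gradient layers with nondegenerate hidden weights, every second-order stationary point of the unmodified FSNet loss is within $O(1/D)$ of the threshold (Theorem 1).
- **Training from one instance.** Gradient descent on the output layer, from almost every start of roughly unit norm, reaches this accuracy. The numbers of weights and of steps do not depend on the dimension (Theorem 2).
- **A guarantee that does not depend on the architecture.** With a Jacobian penalty of weight $\varepsilon$, any learner that tracks function-space gradient descent from the linear predictor comes within $O((\log 1/\varepsilon)^{-1/P})$ of the threshold, where $P$ is the degree. Stochastic gradient descent (SGD) on a polynomial network of the raw coefficients is one such learner (Theorem 3 and Corollary 1).

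## 2 Related Work

**Guarantees for learned solvers.** FSNet [2] has feasibility and stationarity guarantees, and later work identifies the self-supervised loss landscape as a practical obstacle [8]. Yau et al. [9] show that graph networks can represent strong approximation algorithms, which leaves open whether training finds them. Caramanis et al. [10] obtain benign training landscapes for Gibbs-type solution generators, from which sampling need not be efficient. The closest training result that we know is by Karan et al. [11], who prove that layerwise supervised training of an unrolled network recovers Bayes-optimal message passing in compressed sensing. Our setting has no labels and no planted signal, and the loss is evaluated only at the final output.

**Optimization of spin glasses.** Subag [5] introduced algorithms with orthogonal increments. Message-passing versions are due to Montanari [12], El Alaoui, Montanari and Sellke [6], and Sellke [7]. Huang and Sellke [4] proved the matching bound for Lipschitz algorithms. The threshold and its attainability are therefore known. Our contribution concerns the training loss and its gradient dynamics. Numerical and nonrigorous studies of mixed models indicate that gradient flow on a single instance can stop short of the threshold [13, 14]. We neither prove nor use that prediction.

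**Tree expansions.** Expansions of iterative algorithms over trees appear in [15, 16], and Lemma 2 adapts the diagram method of Jones and Pesenti [16] to Gaussian tensors. Lemma 3 is a weak-duality bound of the kind underlying the variational formulas in [6, 17]. The new steps are Lemmas 4 and 5, which analyze stationary points of the loss on the space of tree coefficients.

## 3 FSNet on Random Nonconvex Problems

Fix $P$ and $\gamma_1,\dots,\gamma_P\ge0$. An instance is $x=(G^{(1)},\dots,G^{(P)})$, where the tensors $G^{(p)}\in(\mathbb R^n)^{\otimes p}$ have independent standard Gaussian entries. We consider

$$
\min_{y\in\mathbb R^n}\ f(y;x):=-H(y;x)\quad\text{s.t.}\quad \|y\|^2=1,\qquad H(y;x)=\frac1{\sqrt n}\sum_{p=1}^P\gamma_p\langle G^{(p)},y^{\otimes p}\rangle. \tag{1}
$$

**Assumption 1.** $P\ge3$ and $\gamma_1,\gamma_2,\gamma_P>0$.

Let $\psi(q)=\sum_{k=0}^{P-1}\psi_kq^k$ with $\psi_k=(k+1)\gamma_{k+1}^2$. Define

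$$
q_*=\max\{q\in[0,1]:\psi(q)\ge q\psi'(q)\}>0,\qquad \mathsf{ALG}=\sqrt{q_*\psi(q_*)}+\int_{q_*}^1\sqrt{\psi'(q)}\,dq.
$$

For fixed $L,\delta>0$, an $Ln^{-1/2}$-Lipschitz map from instances to the unit ball achieves $f\le-\mathsf{ALG}-\delta$ only with probability tending to zero [4, Theorem 1 and Corollary 1.8]. That result is stated for a deterministic linear term. It applies here after conditioning on $G^{(1)}$ and rotating, since $\|G^{(1)}\|/\sqrt n\to1$.

### 3.1 Feasibility-seeking step and loss function

The constraint violation is $\phi(s)=(\|s\|^2-1)^2$. From $y\ne0$, gradient descent on $\phi$ with a small enough step stays on the ray through $y$ and converges to $\mathsf{FS}(y)=y/\|y\|$. We analyze this converged step and let $\mathsf{FS}(0)$ be any unit vector, so all outputs are feasible. The loss of [2] is

$$
F(y;x)=f(\mathsf{FS}(y);x)+\frac\rho2\|y-\mathsf{FS}(y)\|^2 .
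$$

Throughout, $\rho\ge24(1+\sqrt{\psi(1)})$ is fixed.

### 3.2 A network of gradient layers

Each neuron applies the gradient of the instance to a linear combination of earlier neurons:

$$
z_{m,j}(x)=\nabla H\Big(\sum_{i<m}\sum_{l}A_{mj,il}\,z_{i,l}(x);\,x\Big),\qquad y_\theta(x)=\sum_{m=1}^D\sum_{j=1}^{M_m}\theta_{m,j}\,z_{m,j}(x). \tag{2}
$$

The hidden weights $A$ and output weights $\theta$ are scalars, so the same network acts in every dimension. We write $\hat y_\theta=\mathsf{FS}(y_\theta)$.

Call a finite rooted tree *admissible* if the number $k$ of children of each vertex satisfies $\psi_k>0$. A single vertex has height 1. The width $M_m$ is the number of isomorphism classes of admissible trees of height $m$.

**Lemma 1.** *As $n\to\infty$, the Gram matrix of the neurons converges in probability to a deterministic matrix $\Sigma(A)$. Its determinant is a nonzero polynomial in $A$.*

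We call $A$ *nondegenerate* if $\Sigma(A)$ is invertible. Gaussian hidden weights are nondegenerate almost surely. For a fixed number $S\ge1$ of training instances, the loss is

$$
\mathcal L(\theta)=\frac1S\sum_{i=1}^SF\big(y_\theta(x^{(i)});x^{(i)}\big).
$$

## 4 Convergence Analysis

We first describe the landscape of $\mathcal L$ (Section 4.1) and deduce a training guarantee (Section 4.2). We then remove the architecture (Section 4.3) and identify cases of global optimality (Section 4.4). The proofs are in Appendix A.

In Theorems 1 and 2, $x'$ is a random instance of dimension $n'$, either new or taken from the training set. "With high probability" refers to $n,n'\to\infty$ with everything else fixed.

### 4.1 Landscape of the training loss

Define

$$
D_0=2+\frac{\psi'(1)\psi(1)}{\psi_0\psi_1},\qquad C_0=\frac{P\,\psi'(1)\,\psi(1)^{3/2}}{2\psi_0\psi_1}.
$$

**Theorem 1.** *Suppose Assumption 1 holds and $D>D_0$. Let $\delta>0$, and let $\mathcal K$ be a compact set of nondegenerate hidden weights. With high probability, the following hold for all $A\in\mathcal K$.*

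*(a) Every $\theta\ne0$ with $\nabla\mathcal L(\theta)=0$ and $\nabla^2\mathcal L(\theta)\succeq0$ satisfies*

$$
f(\hat y_\theta(x');x')\le-\mathsf{ALG}+\frac{C_0}{D}+\delta. \tag{3}
$$

*(b) If $q_*<1$, every $\theta\neq0$ satisfies $f(\hat y_\theta(x');x')\ge-\mathsf{ALG}+c/D-\delta$, where $c>0$ depends only on $\psi$.*

Part (a) also covers local minima with respect to all weights $(A,\theta)$, provided $A\in\mathcal K$. Part (b) shows that, when $q_*<1$, the worst local minimum has the same order of error as the best choice of output weights.

The proof also identifies what is learned. In the limit, every local minimum is a sum of $D$ orthogonal increments, each a positive multiple of the newly revealed part of the gradient. This is the form of incremental message passing [6, 12]. Here it follows from second-order stationarity, although (2) contains no orthogonalization and no prescribed memory correction.

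### 4.2 Convergence of NN training

**Theorem 2.** *Suppose Assumption 1 holds, $D>D_0$, and $A$ is nondegenerate. Run $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. For every sufficiently small $\eta>0$, almost every $\theta_0$ with $\frac34<(\theta_0^\top\Sigma(A)\theta_0)^{1/2}<\frac54$, and every $\delta>0$, there is $T_0$ such that, for each fixed $T\ge T_0$, the weights $\theta_T$ satisfy (3) with high probability. Neither $T_0$ nor the bound on $\eta$ depends on $n$ or $n'$.*

The theorem allows $S=1$. One unsolved instance is therefore enough to train a solver whose value is arbitrarily close to the best Lipschitz value. For fixed accuracy, training and inference take time linear in the size of an instance.

### 4.3 Training without a prescribed architecture

Network (2) is built from gradients of the objective. We now allow arbitrary maps $y(x)$ and limit their capacity only through the penalized loss

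$$
\mathbb E\,F(y(x);x)+\frac\varepsilon2\,\mathbb E\|J_xy(x)\|_{\mathrm F}^2,
$$

where $J_x$ is the Jacobian with respect to the instance. Let $g(y;x)$ be $\nabla_yF(y;x)$ clipped to norm at most $R$, with $g(0;x)=0$. A proximal gradient step is the regression problem

$$
\mathcal P(y)=\arg\min_{v}\ \mathbb E\big\|v(x)-y(x)+\eta\,g(y(x);x)\big\|^2+\eta\varepsilon\,\mathbb E\|J_xv(x)\|_{\mathrm F}^2. \tag{4}
$$

A *$\zeta$-accurate run* starts from the linear predictor $y_0(x)=G^{(1)}/\sqrt n$ and satisfies $\mathbb E\|y_{t+1}-\mathcal P(y_t)\|^2\le\zeta^2$ at each step. The maps $y_t$ may come from any model.

**Theorem 3.** *Under Assumption 1, there are $C_1,\eta_0,R_0>0$, depending only on $\psi$ and $\rho$, with the following property. Let $\varepsilon\in(0,1/9]$, $\eta\in(0,\eta_0]$, $R\ge R_0$ and $\delta>0$. For every sufficiently large $T$ there are $\zeta>0$ and $n_0$ such that, for all $n\ge n_0$, every $\zeta$-accurate run satisfies*

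$$
f(\mathsf{FS}(y_T(x));x)\le-\mathsf{ALG}+C_1\big(\log(1/\varepsilon)\big)^{-1/P}+\delta \tag{5}
$$

*with probability at least $1-\delta$.*

At $\varepsilon=0$, step (4) is clipped gradient descent on each instance separately. Thus an arbitrarily weak coupling between nearby instances is enough to bring gradient descent close to the threshold, given enough steps.

For a concrete learner, take $y_\theta(x)=\sum_{|\alpha|\le K}\theta_\alpha h_\alpha(x)$. Here $h_\alpha$ runs over the $M$ orthonormal Hermite polynomials of degree at most $K$, and $\theta_\alpha\in\mathbb R^n$. The Jacobian penalty becomes weight decay, and SGD with fresh batches of size $S$ reads

$$
\theta_\alpha\leftarrow\frac1{1+\eta\varepsilon|\alpha|}\Big(\theta_\alpha-\frac\eta S\sum_{i=1}^Sh_\alpha(x^{(i)})\,g\big(y_\theta(x^{(i)});x^{(i)}\big)\Big). \tag{6}
$$

**Corollary 1.** *In the setting of Theorem 3, take $K=P^T$ and $S=nM$. After $T$ steps of (6) from $y_0$, bound (5) holds on a new instance with probability tending to one as $n\to\infty$. For fixed accuracy, training takes time polynomial in $n$.*

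### 4.4 Convergence to minimizers

If $\psi(1)\ge\psi'(1)$, or if $(\psi')^{-1/2}$ is concave on $(0,1]$, the optimal value of (1) converges to $-\mathsf{ALG}$ [17]. In these cases, (3) and (5) bound the gap to the global optimum, with no assumption that training has found a global minimizer.

## 5 Conclusion

For Gaussian polynomials on the sphere satisfying Assumption 1, training on the FSNet loss approaches the best value available to Lipschitz algorithms. Both finite depth and a weak smoothness penalty suffice. The results are asymptotic in the dimension, and they give no rate for the number of training steps as a function of the accuracy. The width of (2) is doubly exponential in $D$, and the exponent in Corollary 1 depends on the accuracy. Narrow networks, box constraints and random constraints remain open.

## Appendix A. Analysis and Proofs

### A.1 The loss in the high-dimensional limit

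Let $\mathcal T$ be the set of admissible trees with ordered children. Write $\tau=(\tau_1,\dots,\tau_k)$ for the tree whose root carries these subtrees, $\bullet$ for the single vertex, and $|\tau|$ for the number of vertices. For $a\in\ell^2(\mathcal T)$ define

$$
\Phi(a)_{(\tau_1,\dots,\tau_k)}=\sqrt{\psi_k}\,a_{\tau_1}\cdots a_{\tau_k},\qquad \mathcal E(a)=\langle a,\Phi(a)\rangle,\qquad U(a)=-\mathcal E\Big(\frac a{\|a\|}\Big)+\frac\rho2(\|a\|-1)^2 .
$$

The map $\Phi$ is a continuous polynomial with $\|\Phi(a)\|^2=\psi(\|a\|^2)$. We have $\nabla\mathcal E(a)=\Phi(a)+\Phi'(a)^*a$, where

$$
(\Phi'(a)^*b)_\tau=\sum_{k\ge1}\sqrt{\psi_k}\sum_{l=1}^k\ \sum_{(\tau_1,\dots,\tau_k):\,\tau_l=\tau}b_{(\tau_1,\dots,\tau_k)}\prod_{i\ne l}a_{\tau_i}. \tag{A.1}
$$

For unit $u$, Euler's identity and Cauchy–Schwarz give $|\mathcal E(u)|\le\sqrt{\psi(1)}$ and $|\langle u,\nabla\mathcal E(u)\rangle|\le P\sqrt{\psi(1)}$. Call $a$ *symmetric* if $a_\tau$ depends only on the isomorphism class of $\tau$ as an unordered rooted tree. Both $\Phi$ and $\nabla\mathcal E$ preserve symmetry.

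Let $W_k$ be $\sqrt{(k+1)/n}$ times the average of $G^{(k+1)}$ over index permutations. Then $\nabla H(y)=\sum_k\sqrt{\psi_k}\,W_k[y^{\otimes k}]$. Entries indexed by different multisets are independent centered Gaussians of variance $O(1/n)$. The variance is $1/(nk!)$ when the indices are distinct.

The *family* $e(v)$ of a vertex consists of $v$ and its $k_v$ children. Define vectors in $\mathbb R^n$ by

$$
Z_\tau(i)=\sum_{\iota}\ \prod_{v\in\tau}(W_{k_v})_{\iota(e(v))},\qquad Ya=\sum_\tau a_\tau Z_\tau,
$$

where $\iota$ ranges over injective labelings of $\tau$ by $\{1,\dots,n\}$ that give the root label $i$.

**Lemma 2.** *The entries of $Z_\tau$ lie in the span of the Hermite polynomials of degree exactly $|\tau|$. For symmetric, finitely supported $a,b$, as $n\to\infty$,*

$$
\langle Ya,Yb\rangle\to\langle a,b\rangle\ \text{ in }L^2,\qquad \|\nabla H(Ya)-Y\nabla\mathcal E(a)\|\to0\ \text{ in }L^2,\qquad H(Ya)\to\mathcal E(a)\ \text{ in probability}.
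$$

*Proof.* Each summand of $Z_\tau(i)$ is a product of $|\tau|$ independent linear functions of $x$. This gives the first claim.

**Step 1: a counting bound.** The sums below run over labelings of a vertex set $V$, with one Gaussian factor per vertex. Split such a sum according to the partition of $V$ into classes of equal labels. Call two families *matched* if they give the same multiset of classes. For each group of $r$ equal factors, write $w^r=\mathbb Ew^r+(w^r-\mathbb Ew^r)$ and expand.

In a resulting nonzero term, call a class *active* if it occurs in a centered factor or carries the output index, and *silent* otherwise. Every family that meets a silent class is matched to another family, since $\mathbb Ew=0$.

Two labelings contribute to the second moment only if their centered factors involve the same entries. The first labeling then determines the active labels of the second up to $O(1)$ choices. With $N_a$ active and $N_s$ silent classes, the term therefore has mean squared norm

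$$
O\big(n^{N_a+2N_s-|V|}\big). \tag{A.2}
$$

**Step 2: inner products.** For $\langle Z_\tau,Z_{\tau'}\rangle$, the set $V$ is the disjoint union of the two trees, and the roots share a class. By injectivity, a class has at most one vertex from each tree, and matched families lie in different trees. So silent classes have two vertices. The exponent in (A.2) is at most zero, with equality only if all two-vertex classes are silent.

In the equality case, the two root families are matched, so the children of the roots are paired. Their families must be matched in turn. Continuing downward, the partition is the graph of an isomorphism. Hence, in $L^2$,

$$
\langle Z_\tau,Z_{\tau'}\rangle\to\omega(\tau,\tau'):=\frac{\#\{\text{isomorphisms }\tau\to\tau'\}}{\prod_{v\in\tau}k_v!}.
$$

There are $\prod_v k_v!$ ways to reorder the children in $\tau$, so $\sum_{\tau'}\omega(\tau,\tau')b_{\tau'}=b_\tau$ for symmetric $b$. This proves the first limit.

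**Step 3: gradients.** Consider $W_k[Z_{\tau_1},\dots,Z_{\tau_k}]$. Now $V$ is the vertex set of $\tau=(\tau_1,\dots,\tau_k)$, with root $o$ and children $v_1,\dots,v_k$. Labelings are injective on each $\tau_l$, and the class of $o$ is active.

Suppose $\{v\}$ is a silent singleton. The only families meeting it are those of $v$ and of its parent, so these are matched. By injectivity the parent is $o$, say $v=v_l$. The other members of $e(o)$ then share their classes, bijectively, with the children of $v_l$. So there is at most one silent singleton, and if there is one, the class of $o$ has at least two vertices. The exponent in (A.2) is again at most zero. Equality occurs in two ways.

- *There is no silent singleton, and all active classes are singletons.* Then $e(o)$ is unmatched, so the children of $o$ are active singletons. Their families are unmatched in turn. All labels are therefore distinct, and the term is $Z_\tau$.
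- *Some $\{v_l\}$ is silent, and the class of $o$ is $\{o,v'\}$ for a child $v'$ of $v_l$.* All other active classes are singletons, and all other silent classes are pairs. Each $v_i$ with $i\ne l$ is paired with another child of $v_l$. As in Step 2, this pairing extends to an isomorphism of the subtrees below them. The subtree at $v'$ remains unmatched.

In the second case $\tau_l=(s_1,\dots,s_k)$ for some trees $s_i$, and the matched pair $e(o),e(v_l)$ contributes $1/k!$. Up to an error that vanishes in $L^2$, the total for this $l$ is

$$
\frac1{k!}\sum_{\pi}Z_{s_{\pi(l)}}\prod_{i\ne l}\omega(\tau_i,s_{\pi(i)}),
$$

summed over permutations $\pi$ of $\{1,\dots,k\}$. Multiply by $\sqrt{\psi_k}\prod_ia_{\tau_i}$ and sum over the $\tau_i$. The two cases give $Y$ applied to the degree-$k$ parts of $\Phi(a)$ and $\Phi'(a)^*a$, respectively. This proves the second limit degree by degree. The third follows from the first two and Euler's identity. ∎

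We also use the standard net bound: with probability tending to one, all $W_k$ have multilinear operator norm $O(1)$. On this event, $H$ and $\nabla H$ are $O(1)$-Lipschitz on each fixed ball.

**Proof of Lemma 1.** Let $\mathcal S_m$ be the space of symmetric vectors supported on trees of height at most $m$. Define $b_{m,j}\in\mathcal S_m$ by recursion (2), with $\nabla\mathcal E$ in place of $\nabla H$. By Lemma 2, the Lipschitz bound and induction, $\|z_{m,j}-Yb_{m,j}\|\to0$ in probability. Hence $\Sigma(A)=Q_A^*Q_A$, where $Q_A\theta=\sum\theta_{m,j}b_{m,j}$ depends polynomially on $A$.

It remains to find one $A$ for which the $b_{m,j}$ form a basis of $\mathcal S_D$. Suppose the first $m-1$ layers form a basis of $\mathcal S_{m-1}$. A neuron in layer $m$ can then receive any input $a\in\mathcal S_{m-1}$. The height-$m$ part of $\nabla\mathcal E(a)$ equals that of $\Phi(a)$. Its $M_m$ coordinates, one per isomorphism class, are nonzero multiples of distinct monomials in $a$. They are linearly independent functions, so some $M_m$ inputs extend the basis to $\mathcal S_m$. ∎

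### A.2 A bound on the distance to the threshold

We group trees into *levels* $m=1,2,\dots$, by height in Section A.3 and by number of vertices in Section A.5. For a unit vector $u$, let $u_{[m]}$ and $\Phi_{[m]}$ be the level-$m$ parts of $u$ and $\Phi(u)$. Put

$$
w_m=\|u_{[m]}\|^2,\quad \pi_m=\|\Phi_{[m]}\|^2,\quad q_m=\sum_{i\le m}w_i,\quad B_m=\psi(q_m)-\sum_{i\le m}\pi_i,\quad \sigma=\psi'(1).
$$

Let $X_1,X_2,\dots$ be independent with $\Pr(X_i=m)=w_m$. For a sequence $(c_m)$, write $d_m=c_m-c_{m+1}$.

**Lemma 3.** *Suppose $u_{[m]}=c_m\Phi_{[m]}$ for all $m$, where $(c_m)$ is nonincreasing and tends to zero. Then $c_1\le\psi_0^{-1/2}$ and*

$$
\mathsf{ALG}-\mathcal E(u)\le\frac12\sum_md_mB_m .
$$

*Proof.* The first claim follows from $c_1^2\psi_0=w_1\le1$. Let $\tilde\psi(q)=q\psi(q_*)/q_*$ for $q\le q_*$, and $\tilde\psi=\psi$ otherwise. Since $\psi(q)/q$ is nonincreasing on $(0,q_*]$, we have $\tilde\psi\le\psi$. Also $\mathsf{ALG}=\int_0^1(\tilde\psi')^{1/2}$ and

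$$
\mathcal E(u)=\sum_{c_m>0}\frac{w_m}{c_m}=\sum_mc_m\pi_m=\sum_md_m\sum_{i\le m}\pi_i .
$$

On $[q_{m-1},q_m]$ use $2(\tilde\psi')^{1/2}\le1/c_m+c_m\tilde\psi'$. Integrating and summing by parts gives

$$
2\,\mathsf{ALG}\le\mathcal E(u)+\sum_md_m\psi(q_m)=2\mathcal E(u)+\sum_md_mB_m. \qquad∎
$$

### A.3 Proof of Theorem 1

**Lemma 4.** *Let $D>D_0$. If $u\ne0$ is a critical point of $U$ on $\mathcal S_D$ with positive semidefinite Hessian, then $\|u\|=1$ and $\mathcal E(u)\ge\mathsf{ALG}-C_0/D$.*

*Proof.* The radial derivative gives $\|u\|=1$. With $\lambda=\langle u,\nabla\mathcal E(u)\rangle$, stationarity reads

$$
\lambda u_{[m]}=\Phi_{[m]}+(\Phi'(u)^*u)_{[m]},\qquad 1\le m\le D. \tag{A.3}
$$

Levels are heights, so $\sum_{i\le m}\pi_i=\psi(q_{m-1})$. Therefore

$$
B_m=\psi(q_m)-\psi(q_{m-1})=\pi_{m+1}\ge\psi_1w_m,\qquad\sum_mB_m\le\psi(1). \tag{A.4}
$$

**Step 1: solving from the top level.** Set $c_i=0$ for $i>D$, and start with $m=D$. Suppose $u_{[i]}=c_i\Phi_{[i]}$ for all $i>m$. Substituting in (A.1) gives $(\Phi'(u)^*u)_{[m]}=\kappa_mu_{[m]}$, where

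$$
\kappa_m=\sum_{k\ge1}k\psi_k\,\mathbb E\,c_{1+\max(m,X_2,\dots,X_k)}=\sum_{j>m}d_j\psi'(q_{j-1}).
$$

Thus $\beta_mu_{[m]}=\Phi_{[m]}$ with $\beta_m=\lambda-\kappa_m$. If $\beta_m>0$, set $c_m=1/\beta_m$ and continue with $m-1$. Let $m_0$ be the level at which we first meet $\beta_{m_0}\le0$, or $m_0=0$ if this never happens. For $\max(m_0,1)\le m<D$,

$$
\beta_{m+1}-\beta_m=d_{m+1}\psi'(q_m),\qquad w_{m+1}=c_{m+1}^2B_m. \tag{A.5}
$$

Since $d_D=c_D$, downward induction gives $d_m>0$ for $m_0<m\le D$.

**Step 2: an almost conserved quantity.** Define $I_m=d_mB_m/c_m$ for $m_0<m\le D$. By convexity of $\psi$, we have $B_{m+1}=\chi_m\psi'(q_m)w_{m+1}$ with $1\le\chi_m\le\psi'(q_{m+1})/\psi'(q_m)$. Then (A.5) gives

$$
I_{m+1}=\chi_m(1-\beta_mc_{m+1})B_m,\qquad\text{so}\quad I_{m+1}=\chi_mI_m\quad\text{if }m>m_0. \tag{A.6}
$$

**Step 3: the case $m_0=0$.** The upper bounds on $\chi_m$ telescope, so $I_1\le I_m\le(\sigma/\psi_1)I_1$ for all $m\le D$. By Cauchy–Schwarz and $c_D=1/\lambda$,

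$$
D^2I_1\le\Big(\sum_{m\le D}\frac{d_m}{c_m}\Big)\Big(\sum_{m\le D}B_m\Big)\le c_1\lambda\,\psi(1).
$$

Lemma 3 now yields

$$
\mathsf{ALG}-\mathcal E(u)\le\frac{c_1}2\sum_{m\le D}I_m\le\frac{c_1^2\lambda\sigma\psi(1)}{2\psi_1D}\le\frac{C_0}D .
$$

It remains to exclude $m_0\ge1$. In Steps 4 and 5, write $m=m_0$.

**Step 4: the lowest levels.** First, $w_m>0$. Otherwise all levels from $m$ upward vanish, by (A.5). If $j$ is the highest nonzero level, (A.3) then gives $\Phi_{[j+1]}=0$, contradicting (A.4).

If $m<D$, then (A.5) gives $|\beta_m|\le\sigma c_{m+1}$. By (A.6), every $m<i\le D$ satisfies $B_i\ge I_i\ge(1+\beta_m^2/\sigma)\psi_1w_m$. Summing over $i$,

$$
(D-m)(1+\beta_m^2/\sigma)\,\psi_1w_m\le\psi(1). \tag{A.7}
$$

If $m=1$, then $\beta_1^2w_1=\psi_0$, and (A.7) contradicts $D>D_0$.

If $m=2$ and $\beta_2=0$, then $\Phi_{[2]}=0$, so $u_\bullet=0$. In (A.3) at level 1, all terms proportional to $u_\bullet$ vanish, including those from trees of height at least 3. What remains is $0=\sqrt{\psi_0}+\sqrt{\psi_1}\,u_{(\bullet)}$. Hence $\psi_1w_2\ge\psi_0$, and (A.7) again contradicts $D>D_0$.

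**Step 5: negative curvature in the remaining cases.** By Assumption 1, each level $i\ge2$ contains two nonisomorphic trees. Its symmetric vectors therefore form a space of dimension at least two.

We perturb levels up to $m$, and complete the perturbed vector $a$ recursively by $a_{[i]}=c_i\Phi(a)_{[i]}$ for $i>m$. By (A.4), the squared norms of these higher levels, and their contributions to $\mathcal E(a)$, are polynomials in the squared norms of levels $1,\dots,m$.

Suppose $m\ge2$ and $\beta_m<0$. Choose a symmetric $v$ at level $m$ with $v\perp u_{[m]}$ and $\|v\|^2=w_m$. Put $a_{[m]}=u_{[m]}\cos s+v\sin s$. Then $\|a\|=1$ and

$$
U(a)=U(u)+(1-\cos s)\beta_mw_m,
$$

which has negative second derivative at $s=0$.

Suppose $m\ge3$ and $\beta_m=0$. Then $\Phi_{[m]}=0$ and $u_{[m-1]}=0$. On symmetric vectors at level $m-1$, the map $v'\mapsto(\Phi'(u)v')_{[m]}$ is injective, because its coordinate at the tree $(\tau)$ is $\sqrt{\psi_1}\,v'_\tau$. We can thus choose $v'$ whose image $v$ satisfies $v\perp u_{[m]}$ and $\|v\|^2=w_m$. Put $a_{[m-1]}=rv'$ and $a_{[m]}=u_{[m]}\cos s+v\sin s$. All squared level norms depend only on $r^2$, and $\Phi(a)_{[m]}=rv+O(r^2)$. The quadratic part of $U(a)$ is therefore $\alpha r^2-w_mrs$ for some $\alpha$. This form is indefinite.

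Since $u$ is critical, both cases contradict positive semidefiniteness of the Hessian. ∎

**Proof of Theorem 1(a).** The functions $\|y_\theta(x)\|^2$ and $H(y_\theta(x);x)$ are polynomials in $(A,\theta)$ of degree bounded independently of $n$. By Lemma 2 and the proof of Lemma 1, they converge pointwise in probability to $\|Q_A\theta\|^2$ and $\mathcal E(Q_A\theta)$. By interpolation, their coefficients converge in probability.

Since $\hat y_\theta(x)=y_{\theta/\|y_\theta(x)\|}(x)$, it follows that

$$
\mathcal L(\theta)\to U(Q_A\theta),\qquad f(\hat y_\theta(x');x')\to-\mathcal E\big(Q_A\theta/\|Q_A\theta\|\big) \tag{A.8}
$$

in probability, in $C^2$ norm on the compact set where $A\in\mathcal K$ and $\frac14\le\|Q_A\theta\|\le2$. Moreover, $\|y_\theta(x)\|/\|Q_A\theta\|\to1$ uniformly over $A\in\mathcal K$ and $\theta\ne0$.

At a stationary point, the radial derivative gives $\sum_i\|y_\theta(x^{(i)})\|\big(\|y_\theta(x^{(i)})\|-1\big)=0$. With high probability, all stationary points therefore lie in this compact set.

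Consider its closed subset where $\mathcal E(Q_A\theta/\|Q_A\theta\|)\le\mathsf{ALG}-C_0/D-\delta/2$. The map $Q_A$ is an isomorphism onto $\mathcal S_D$. By Lemma 4 and compactness, the quantity $\|\nabla\|+\max(0,-\lambda_{\min}(\nabla^2))$, evaluated for the limiting loss, has a positive lower bound on this subset. By (A.8), with high probability the subset contains no second-order stationary point of $\mathcal L$. The second limit in (A.8) gives (3). ∎

**Proof of Theorem 1(b).** Let $u\in\mathcal S_D$ be any unit vector, and let $\nu(q)=\sqrt{\psi'(\max(q,q_*))}$. Then

$$
2\mathcal E(u)\le2\sum_{m\le D}\sqrt{w_m\pi_m}\le\sum_{m\le D}\nu(q_{m-1})w_m+\sum_{m\le D}\frac{\pi_m}{\nu(q_{m-1})}.
$$

By (A.4) and $\psi(q_*)=q_*\psi'(q_*)$, the last sum is at most $\psi_0/\nu(0)+\int_0^1\psi'/\nu=\mathsf{ALG}$. The sum before it is a left Riemann sum, with $D$ intervals, for $\int_0^1\nu=\mathsf{ALG}$. It falls short of the integral by at least $(1-q_*)^2\inf_{(q_*,1)}\nu'/(2D)$, and this infimum is positive. The claim follows from (A.8), since $\hat y_\theta$ is unchanged by positive rescaling of $\theta$. ∎

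### A.4 Proof of Theorem 2

Our choice of $\rho$ gives

$$
\tfrac34<\|a\|<\tfrac54\quad\Longrightarrow\quad U(a)<\sqrt{\psi(1)}+\rho/32\quad\Longrightarrow\quad\tfrac12<\|a\|<\tfrac32 . \tag{A.9}
$$

Let $\Omega$ be the open set of $\theta\ne0$ for which $a=Q_A\theta$ satisfies the middle inequality. The function $U\circ Q_A$ is analytic, with bounded first and second derivatives near $\overline\Omega$. For small $\eta$, its gradient step decreases it by at least $\frac\eta2\|\nabla(U\circ Q_A)\|^2$, maps $\Omega$ into itself, and has invertible Jacobian there.

We use two published facts. Bounded gradient descent sequences with this decrease converge when the function is analytic near their closure [18]. For a $C^1$ self-map with everywhere invertible Jacobian, the initial points converging to a fixed point with an eigenvalue of modulus greater than one form a null set [19].

Hence, for almost every $\theta_0\in\Omega$, gradient descent on $U\circ Q_A$ converges to a critical point with positive semidefinite Hessian. By Lemma 4, its iterates have normalized energy $\mathcal E(Q_A\theta/\|Q_A\theta\|)\ge\mathsf{ALG}-C_0/D-\delta/2$ from some time $T_0$ onward. For fixed $T$, (A.8) shows that the first $T$ iterates for $\mathcal L$ converge in probability to these iterates. The second limit in (A.8) completes the proof. ∎

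### A.5 Proofs of Theorem 3 and Corollary 1

From now on, the level of $\tau$ is $|\tau|$. Constants $C$ depend only on $\psi$.

**Lemma 5.** *Let $0<\varepsilon\le1/4$. Suppose $u$ is a unit vector with nonnegative coordinates such that, for some $\lambda\in\mathbb R$,*

$$
(\lambda+\varepsilon m)\,u_{[m]}=\Phi_{[m]}+(\Phi'(u)^*u)_{[m]}\qquad\text{for all }m\ge1. \tag{A.10}
$$

*Then $\mathcal E(u)\ge\mathsf{ALG}-C(\log(1/\varepsilon))^{-1/P}$.*

*Proof.* Level 1 gives $\lambda+\varepsilon>0$ and $u_\bullet>0$. By induction, all coordinates of $u$ and $\Phi(u)$ are positive. For $j\ge1$ define

$$
\sigma_j=\sum_{k\ge1}k\psi_k\Pr(1+X_2+\dots+X_k=j),\qquad\text{so that}\quad\sum_j\sigma_j=\sigma .
$$

If $b_{[i]}=c_i\Phi_{[i]}$ for all $i>m$, then (A.1) gives

$$
(\Phi'(u)^*b)_{[m]}=\kappa_m(c)\,u_{[m]},\qquad\kappa_m(c):=\sum_j\sigma_jc_{m+j}. \tag{A.11}
$$

**Step 1: $u$ has the form required by Lemma 3.** Starting from $c^{(0)}=0$, define

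$$
c^{(r+1)}_m=\frac{1+c^{(r)}_m\kappa_m(c^{(r)})}{\lambda+\varepsilon m}.
$$

These sequences increase with $r$ to a limit $c_m\in(0,\infty]$. Whenever $\lambda+\varepsilon m\ge2\sqrt\sigma$, induction on $r$ gives $c_m\le2/(\lambda+\varepsilon m)$. For such $m$,

$$
1/c_m=\lambda+\varepsilon m-\kappa_m(c). \tag{A.12}
$$

Take $m_0$ so large that (A.12) and $c_m\|\Phi'(u)\|\le\frac12$ hold for all $m\ge m_0$. Let $e=\sum_{m\ge m_0}(u_{[m]}-c_m\Phi_{[m]})$. By (A.10)–(A.12), $e_{[m]}=c_m(\Phi'(u)^*e)_{[m]}$ for $m\ge m_0$. Thus $\|e\|\le\|e\|/2$, and $e=0$.

Now proceed downward. Suppose $c_i$ is finite and $u_{[i]}=c_i\Phi_{[i]}$ for all $i>m$. Then $\beta u_{[m]}=\Phi_{[m]}$ with $\beta=\lambda+\varepsilon m-\kappa_m(c)$, and positivity forces $\beta>0$. Induction on $r$ gives $c_m^{(r)}\le1/\beta$, and passing to the limit gives $c_m=1/\beta$. Hence (A.12) and $u_{[m]}=c_m\Phi_{[m]}$ hold for all $m$.

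**Step 2: regularity of $c$.** Consider sequences of the form $m\mapsto\int_{[0,1]}z^{m-1}d\mu(z)$, with $\mu$ a finite nonnegative measure. This class contains $1/(\lambda+\varepsilon m)$ and the positive constants. It is closed under sums, products and the operator $\kappa$. So it contains every $c^{(r)}$.

The differences of such a sequence are $\int z^{m-1}(1-z)\,d\mu$. They are nonnegative, nonincreasing and log-convex in $m$. These properties pass to the limit $d_m$. Since also $c_m\to0$, Lemma 3 applies, and

$$
md_m\le\sum_id_i=c_1\le\psi_0^{-1/2}.
$$

**Step 3: an almost conserved quantity.** Take differences in (A.12), and use the exchangeability of the $X_i$ in $\pi_m=\sum_k\psi_k\Pr(1+X_1+\dots+X_k=m)$. This gives

$$
\frac{d_m}{c_mc_{m+1}}=\varepsilon+\sum_j\sigma_jd_{m+j},\qquad(m-1)\pi_m=\sum_{i<m}iw_i\sigma_{m-i}. \tag{A.13}
$$

Define $I_N=\sum_{i\le N<m}iw_i\sigma_{m-i}d_m$, with $I_0=0$. By (A.13) and $w_N=c_N^2\pi_N$,

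$$
\begin{aligned}
I_N-I_{N-1}&=Nw_N\Big(\frac{d_N}{c_Nc_{N+1}}-\varepsilon\Big)-(N-1)\pi_Nd_N\\
&=\pi_Nd_N\Big(1+\frac{Nd_N}{c_{N+1}}\Big)-\varepsilon Nw_N .
\end{aligned}
$$

We have $\pi_1=\psi_0$, $\sum_N\pi_N=\psi(1)$, $Nd_N\le c_1$ and $d_N/c_{N+1}\le c_1(\varepsilon+\sigma d_1)$. Summing the increments gives

$$
\psi_0d_1-\varepsilon N\le I_N\le C(d_1+\varepsilon). \tag{A.14}
$$

Let $\mu_N=N^{-2}\sum_{i\le N}iw_i$, so that $\sum_N\mu_N\le2$. Since $d$ is nonincreasing, $I_N\le\sigma N^2d_N\mu_N$. By Cauchy–Schwarz,

$$
\sum_N\frac{\sqrt{I_N}}N\le\sqrt{2\sigma c_1}.
$$

Some $N\le\varepsilon^{-1/2}$ therefore has $I_N\le C/\log^2(1/\varepsilon)$. The lower bound in (A.14) transfers this estimate to $d_1$, and the upper bound transfers it to every level:

$$
d_1+\bar I\le\frac C{\log^2(1/\varepsilon)},\qquad\bar I:=\sup_NI_N. \tag{A.15}
$$

**Step 4: bounding the gap.** By definition,

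$$
B_N=\sum_{k\ge1}\psi_k\Pr\Big(\max_{i\le k}X_i\le N\le\sum_{i\le k}X_i\Big).
$$

On this event, $1\le\sum_iX_i/N$ and $N<1+\sum_iX_i\le PN$. Exchangeability gives

$$
B_N\le\frac1N\sum_{i\le N<m\le PN}iw_i\sigma_{m-i}.
$$

It follows that $B_N\le\sigma N\mu_N\le\sigma$ and $d_{PN}B_N\le\bar I/N$.

Put $\alpha=1/(2P)$. For $N\ge2$, log-convexity and monotonicity give $d_N\le d_{\lfloor N/2\rfloor}^{1-\alpha}d_{PN}^{\alpha}$. Therefore

$$
d_NB_N\le d_{\lfloor N/2\rfloor}^{1-\alpha}\Big(\frac{\bar I}N\Big)^{\alpha}B_N^{1-\alpha}\le\sigma^{1-\alpha}\,\bar I^{\alpha}\,d_{\lfloor N/2\rfloor}^{1-\alpha}\,\mu_N^{\alpha}.
$$

Hölder's inequality yields $\sum_Nd_NB_N\le\sigma d_1+C\bar I^{\alpha}$. Lemma 3 and (A.15) finish the proof. ∎

**Proof of Theorem 3.**

*The limiting iteration.* Let $a^0$ be the unit coordinate vector at $\bullet$, and define

$$
a^{t+1}_\tau=\frac{(a^t-\eta\nabla U(a^t))_\tau}{1+\eta\varepsilon|\tau|}. \tag{A.16}
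$$

This is the proximal gradient method for $U+\mathcal R$, where $\mathcal R(a)=\frac\varepsilon2\sum_\tau|\tau|a_\tau^2$. Each $a^t$ is symmetric and supported on trees with at most $P^t$ vertices. Let $L$ bound the first two derivatives of $U$ on the shell $\frac14\le\|a\|\le2$, and set $R_0=L+1$.

Suppose $(U+\mathcal R)(a^t)\le\frac12$, as is true for $t=0$. By (A.9), $\frac12<\|a^t\|<\frac32$. With $\Delta=a^{t+1}-a^t$, optimality of the proximal step gives

$$
\mathcal R(a^{t+1})+\langle\nabla U(a^t),\Delta\rangle+\frac{\|\Delta\|^2}{2\eta}\le\mathcal R(a^t)\le\tfrac12+\sqrt{\psi(1)}.
$$

For $\eta_0$ small in terms of $\psi$ and $\rho$, this forces $\|\Delta\|\le\frac14$. The step thus stays in the shell, and $U+\mathcal R$ decreases by at least $\|\Delta\|^2/(4\eta)$. By induction this holds for all $t$.

With $u^t=a^t/\|a^t\|$, we can write

$$
a^t-\eta\nabla U(a^t)=(1+O(\eta))\,a^t+\frac\eta{\|a^t\|}\nabla\mathcal E(u^t).
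$$

Since $\mathcal E$ has nonnegative coefficients, all iterates are nonnegative when $\eta_0$ is small.

Each level is finite and $\mathcal R(a^t)$ is bounded, so the iterates lie in a compact subset of $\ell^2(\mathcal T)$. Their increments tend to zero, so every limit point $a$ is a fixed point of (A.16). Then $u=a/\|a\|$ satisfies (A.10) with $\varepsilon$ replaced by $\varepsilon\|a\|^2\le9\varepsilon/4$. By Lemma 5, for all large $T$,

$$
\mathcal E(u^T)\ge\mathsf{ALG}-C_1(\log(1/\varepsilon))^{-1/P}-\delta/2. \tag{A.17}
$$

*Finite dimension.* Fix such a $T$. Consider any sequence of $\zeta$-accurate runs with $n\to\infty$ and $\zeta\to0$. We show by induction that $\mathbb E\|y_t-Ya^t\|^2\to0$ for $t\le T$. At $t=0$ the two maps are equal.

Assume the claim at time $t$. By Lemma 2 and the Lipschitz bound on $\nabla H$,

$$
\|\nabla_yF(y_t(x);x)-Y\nabla U(a^t)\|\to0\quad\text{in probability}.
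$$

Since $\|\nabla U(a^t)\|<R$, clipping is inactive with probability tending to one. The clipped gradient is bounded, and $\|Y\nabla U(a^t)\|^2$ is uniformly integrable by Lemma 2. Hence $g(y_t(x);x)-Y\nabla U(a^t)\to0$ in $L^2$.

The regression (4) divides the degree-$m$ Hermite component of its target by $1+\eta\varepsilon m$. This operation is an $L^2$ contraction. By Lemma 2, it maps $Y(a^t-\eta\nabla U(a^t))$ to $Ya^{t+1}$. This completes the induction.

Consequently $f(\mathsf{FS}(y_T(x));x)\to-\mathcal E(u^T)$ in probability along every such sequence. If no pair $(\zeta,n_0)$ satisfied the theorem, we could choose a sequence of violating runs with $\zeta\to0$ and $n\to\infty$, contradicting (A.17). ∎

**Proof of Corollary 1.** Conditional on earlier batches, the mean of update (6) is the projection of $\mathcal P(y_t)$ onto polynomials of degree at most $K$. This projection is an $L^2$ contraction, and it fixes $Ya^{t+1}$ for $t<T$. By orthonormality of the $h_\alpha$ and $\|g\|\le R$, the sampling error has mean squared $L^2$ norm at most $\eta^2R^2M/S=\eta^2R^2/n$. The induction above therefore applies, with expectations taken over both the batches and the new instance. Finally, $M=n^{O(PK)}$, and $K$ and $T$ do not depend on $n$. ∎
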